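# How Closely Can Latent Confounding Imitate Contagion?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friends in a network may resemble each other because they influence one another, or because each pair of friends shares an unobserved cause. Wu and Bhattacharya (2025) separate these mechanisms from a single realization when many units lie at least six degrees apart. We ask how far apart the mechanisms themselves are. For binary variables with contagion of strength $\beta$, the squared Hellinger distance to the nearest latent confounding model has exact order $\min\{1,\beta^4W\}$. Here $W$ is the sum, over pairs of non-friends, of the squared number of common friends. This holds on every network without a complete component, provided $\beta$ times the maximum degree is below a constant, and no constant depends on the network. Given a fixed-dimensional model for the means, the mechanisms can be consistently distinguished if and only if $\beta^4W\to\infty$. A test that is valid in finite samples on every network attains this threshold. Beyond binary variables, imitation can be exact. On networks of girth at least five, it can be exact with all friends dependent precisely when each variable has more levels than its unit has friends.

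## 1. Introduction

Contagion and latent confounding both make friends look alike, but they disagree about interventions. Changing one unit's outcome affects its friends under the first mechanism and not under the second. Choosing between them is hardest under full interference, where a single network is observed once.

Shalizi and Thomas (2011) showed that contagion and latent homophily are generically confounded. With repeated observations in time, Ver Steeg and Galstyan (2013) and Clark (2026) obtain bounds on contagion. For a single snapshot, Wu and Bhattacharya (2025) represent the two mechanisms by the undirected and bidirected edges of a segregated graph (Shpitser, 2015). Their likelihood ratio tests need correctly specified parametric models and a growing set of units that are pairwise at least six degrees apart. In their ten real networks, such sets contain between 0.02% and 2.85% of the units. This is a sufficient condition for one test, and it leaves open what any test could achieve.

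Limits are known for neighboring problems. Bresler and Nagaraj (2018) find the threshold for distinguishing an Ising model on a $d$-regular graph from exchangeable data, which is governed by $\beta^2Nd$. In the linear-in-means model, intransitive triads identify peer effects (Bramoullé et al., 2009), although estimation degrades as degrees grow (Hayes and Levin, 2024; Wang and Jadbabaie, 2025). These results do not treat a rival explanation that can place an arbitrary hidden variable on every friendship. We do so here, and make three contributions.

1. We give a test of latent confounding that is valid in finite samples on every network, whatever the hidden variables are. It has power against contagion once $\beta^4W$ is large (Theorem 3).
2. We construct a latent confounding model within Kullback–Leibler divergence $O(\beta^4W)$ of a given contagion model (Theorem 4). This determines the distance between the mechanisms up to constants and shows that the test is rate optimal (Theorem 5 and Corollary 6).
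3. We determine how many levels the variables need for imitation to be exact (Theorem 7).

Contribution (2) is the main result. To our knowledge, the distance between these two models has not been determined before.

## 2. Model and Problem Setup

The friendship network $\mathcal F=(V,E)$ is known. It has $N$ units, adjacency matrix $F$ and maximum degree $\Delta$. We write $i\sim j$ for friends and $i\nsim j$ for distinct non-friends. Define
$$B_{ij}=\begin{cases}\text{the number of common friends of $i$ and $j$}&\text{if } i\nsim j,\\ 0&\text{otherwise,}\end{cases}\qquad W=\sum_{i,j}B_{ij}^2 .$$
We observe one realization of $X=(X_i)_{i\in V}$, where $X_i\in\{-1,1\}$ except in Section 5.2. In the terminology of Wu and Bhattacharya, $X$ is one layer (covariates, treatments or outcomes), and any earlier layers are held fixed.

### 2.1 The two mechanisms

Fix a constant $\Lambda\ge1$. The class $\mathsf{Con}_\beta$ of *contagion models of strength* $\beta>0$ consists of the auto-logistic, or Ising, laws
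$$P(x)\propto\exp\Big(\sum_i h_ix_i+\sum_{ij\in E}J_{ij}x_ix_j\Big),\qquad |h_i|\le\Lambda,\quad \beta/\Lambda\le J_{ij}\le\beta .$$
The class $\mathsf{Lat}$ of *latent confounding models* consists of the laws generated by
$$X_i=f_i\big(\varepsilon_i,(H_e)_{e\ni i}\big),$$
where the noise terms $\varepsilon_i$ and the hidden variables $H_e$, $e\in E$, are mutually independent. This is the causal reading of bidirected edges used by Wu and Bhattacharya. The functions $f_i$ and the laws of the hidden variables are arbitrary, and we do not assume faithfulness.

### 2.2 Goals and conventions

Our goal is to determine $\inf_{Q\in\mathsf{Lat}}\mathrm{Hel}^2(P,Q)$ for $P\in\mathsf{Con}_\beta$, where $\mathrm{Hel}^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. We also consider the average peer effect
$$\psi=\frac1N\sum_i\Big(\mathbb E[X_i\mid \mathrm{do}(X_{-i}=\mathbf 1)]-\mathbb E[X_i\mid \mathrm{do}(X_{-i}=-\mathbf 1)]\Big).$$
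Under latent confounding $\psi=0$. Under contagion, the interventions can be replaced by conditioning (Wu and Bhattacharya, 2025, Section 5).

The letters $c$ and $C$ denote positive constants that depend only on $\Lambda$ and may change between occurrences. The constants $c(k)$ and $C(k)$ may also depend on $k$. We write $x^S=\prod_{i\in S}x_i$. An isolated unit counts as a complete component.

## 3. Motivating Example

Describe each unit by $n\geq2$ attributes with $m$ values each, so that $N=m^n$. Let two units be friends if they differ in exactly one attribute. The network has diameter $n$ and degree $\Delta=n(m-1)$. Suppose a behavior spreads with $h_i=0$ and $J_{ij}=\beta=b/\Delta$, where the total influence $b$ is a small constant, and let $m\to\infty$.

Units at distance two have exactly two common friends. Hence $W=2n(n-1)m^n(m-1)^2$, and $\beta^4W$ has order $m^{n-2}$.

For $n=3,4,5$, a six-degree separated set contains just one unit, yet our test identifies the mechanism with probability tending to one. For $n=2$, the test of Bresler and Nagaraj detects the dependence with probability tending to one, and $\psi$ stays bounded away from zero. Nevertheless, no procedure can consistently rule out latent confounding, under which $\psi=0$.

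## 4. A Test for Determining the Mechanism

Non-friends are independent under latent confounding, whereas contagion correlates them through their common friends. This suggests the statistic $R^\top BR$, where $R=X-\mathbb EX$. The difficulty is to control its variance without discarding units or bounding degrees. Proofs are deferred to the appendices.

**Lemma 1.** *Under every law in $\mathsf{Lat}$,*
$$\mathrm{Cov}(X)\preceq2I,\qquad \mathbb E[R^\top BR]=0,\qquad \mathrm{Var}(R^\top BR)\le8W.$$

The bound on $\mathrm{Cov}(X)$ is known. It follows from the variance drop lemma of Madiman and Barron (2007), or from the covariance decomposition of Kela et al. (2020). For the quadratic form, we show that each term of its Hoeffding decomposition is shared by at most four pairs of non-friends, however dense the network is.

**Lemma 2.** *Let $c_1=\Lambda^{-2}\operatorname{sech}^6(\Lambda+1)$. If $\beta\Delta\le1/2$, then under every law in $\mathsf{Con}_\beta$,*
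$$\mathrm{Cov}(X)\preceq2I,\qquad \mathbb E[R^\top BR]\ge c_1\beta^2W,\qquad \mathrm{Var}(R^\top BR)\le16W.$$

A test needs some restriction on the means, because every point mass belongs to $\mathsf{Lat}$. We use an affine subspace $\mathcal M\subseteq\mathbb R^V$ of dimension $r$, such as a regression model on earlier layers and network features.

> **Algorithm 1** (for a network with $W>0$)
>
> 1. Inputs: network $\mathcal F$, data $X$, mean model $\mathcal M$, level $\alpha\in(0,1)$.
> 2. Compute the least squares residual $\widehat R$ of $X$ on $\mathcal M$, and set $T=\widehat R^\top B\widehat R$.
> 3. Reject latent confounding if $T>t_\alpha:=(4/\sqrt\alpha+8\sqrt r/\alpha)\sqrt W$.

**Theorem 3.** *Algorithm 1 rejects with probability at most $\alpha$ under every law in $\mathsf{Lat}$ whose mean lies in $\mathcal M$. If $P\in\mathsf{Con}_\beta$, $\beta\Delta\le1/2$ and $\mathrm{dist}(\mathbb E_PX,\mathcal M)^2\le c_1\beta^4W$, then it rejects under $P$ with probability at least*
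$$1-\frac C\alpha\sqrt{\frac{1+r}{\beta^4W}} .$$

Our null hypothesis is latent confounding, whereas that of Wu and Bhattacharya is contagion. The test does not use the value of $\beta$.

As an illustration, take a $d$-regular network with $d\ge2$ whose clustering coefficient is bounded away from one. Then $W\ge\sum_{i,j}B_{ij}$ is at least of order $Nd^2$. Contagion of strength $b/d$, for fixed $b\le1/2$, is therefore detected whenever $d=o(\sqrt N)$. The case $n=2$ of Section 3 shows that this range of degrees cannot be enlarged. The same scale appears for two-stage least squares in Wang and Jadbabaie (2025).

## 5. Imitating Contagion with Latent Confounding

### 5.1 Approximate imitation

Algorithm 1 uses only correlations at distance two. The model $\mathsf{Lat}$ has many other constraints, including inequalities among mutual friends. The next theorem shows that, for weak contagion, these cannot improve the rate.

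**Theorem 4.** *Let $k\ge2$ be an integer, and suppose $\beta\Delta\le c(k)$. For every $P\in\mathsf{Con}_\beta$ there is a $Q\in\mathsf{Lat}$ that has the same marginal as $P$ on every clique of at most $k$ units and satisfies*
$$\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)\le C(k)\,(\beta^4W+\beta^kN).$$

The construction is explicit. The hidden variable on each friendship is active with probability of order $\beta$. When the active friendships form an isolated star spanning a small clique, the units in that clique receive a tunable joint bias. We tune these biases to match the cumulants of $P$. Every unmatched cumulant then involves either two non-friends or more than $k$ units, which gives the two terms of the bound. The construction preserves every symmetry of $(\mathcal F,P)$, so in Section 3 all units share the same parameters.

A network without a complete component has $W\ge N/2$. Taking $k=4$ therefore closes the gap with Section 4.

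**Theorem 5.** *There is a constant $c_0=c_0(\Lambda)>0$ with the following property. If $\mathcal F$ has no complete component and $\beta\Delta\le c_0$, then every $P\in\mathsf{Con}_\beta$ satisfies*
$$c\min\{1,\beta^4W\}\ \le\ \inf_{Q\in\mathsf{Lat}}\mathrm{Hel}^2(P,Q)\ \le\ C\min\{1,\beta^4W\}.$$

**Corollary 6.**

*(a) Consider a sequence of networks and laws $P_N\in\mathsf{Con}_{\beta_N}$ satisfying the hypotheses of Theorem 5. Let $\mathcal M_N$ be mean models of bounded dimension containing $\mathbb E_{P_N}X$. There are tests of $\{Q\in\mathsf{Lat}:\mathbb E_QX\in\mathcal M_N\}$ against $P_N$ with size tending to zero and power tending to one if and only if $\beta_N^4W_N\to\infty$.*

*(b) Let $\mathcal F$ have no complete component, and let $\bar d$ be its average degree. Every estimator of $\psi$ has error at least $c\,\bar d\min\{\Delta^{-1},W^{-1/4}\}$ with probability at least $c$ under some contagion or latent confounding model.*

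For bounded degrees, the bound in (b) has order $N^{-1/4}$. When contagion with shared parameters is assumed, coding estimators converge at rate $N^{-1/2}$ (Tchetgen Tchetgen et al., 2021). Uncertainty about the mechanism thus slows the worst-case rate.

**Why $\beta\Delta$ must be small.** Theorem 5 is false for every $c_0>1/2$. Join two cliques of size $n$ by one edge, and set $h_i=0$ and $J_{ij}=\beta=b/n$ with $1/2<b<1$. Then $\beta\Delta=b$ and $W=4(n-1)$, so $\beta^4W\to0$. The first clique follows the Curie–Weiss law, so its sum divided by $\sqrt n$ converges in distribution to $\mathcal N(0,1/(1-b))$ (Ellis and Newman, 1978). By Lemma 1, this statistic has variance at most $2<1/(1-b)$ throughout $\mathsf{Lat}$. Variance is lower semicontinuous under weak convergence, so the distance to $\mathsf{Lat}$ stays bounded away from zero.

### 5.2 Exact imitation

Now let $X_i$ take $q_i$ values, and let contagion mean any strictly positive law that is Markov with respect to the undirected graph $\mathcal F$. Call such a law *ambiguous* if it also belongs to $\mathsf{Lat}$ and every two friends are dependent. The two causal readings of an ambiguous law disagree about interventions, and no number of realizations can separate them.

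**Theorem 7.** *If $q_i>\deg(i)$ for every $i$, then an ambiguous law exists. If $\mathcal F$ has no cycle of length three or four, this condition is also necessary.*

Ambiguous laws on these networks violate the faithfulness assumption of Wu and Bhattacharya as soon as some unit has two friends. On paths, they are closely related to the one-dependent Markov chains of Aaronson et al. (1992) and Matúš (1998). Boege et al. (2023) study Gaussian laws with both Markov properties. Theorem 7 gives the exact number of levels at arbitrary degrees, together with an explicit hidden variable representation.

## 6. Discussion and Conclusions

For weak contagion between binary variables, a single number, $\beta^4W$, determines whether latent confounding can be ruled out. Long distances in the network are not needed.

The results have three main limits. First, the constants are not optimized, Algorithm 1 is conservative, and we have not evaluated it numerically. Second, Lemma 1 uses the fact that each hidden variable affects only two units. Confounders shared by larger groups would leave the impossibility results intact, but could invalidate the test.

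Third, the imitating law depends on all the fields $h_i$. This is immaterial for the covariate layer. In the treatment and outcome layers, it lets a unit respond to earlier variables of non-friends. An analyst who excludes such dependence, as the graph of Wu and Bhattacharya does, can use those variables as instruments. Our lower bound does not cover that additional information, and finding the corresponding threshold is a natural next question.

## Appendix A. Proof of Lemma 1

Call the variables $\varepsilon_i$ and $H_e$ *sources*. The source $\varepsilon_i$ touches $i$, and $H_e$ touches the two endpoints of $e$. Every square-integrable function $g$ of the sources has an orthogonal Hoeffding decomposition $g=\sum_Ug^{U}$, indexed by sets of sources. Suppose a family $(g_a)$ has $g_a^U\ne0$ for at most $n$ indices $a$, for each $U$. Applying Cauchy–Schwarz for each $U$ and summing gives
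$$\mathbb E\Big(\sum_ag_a\Big)^2\le n\sum_a\mathbb Eg_a^2. \tag{1}$$

The component $R_i^U$ vanishes unless $U$ is nonempty and all its sources touch $i$. So (1) applies with $n=2$ to any linear form in $R$. Since $\mathbb ER_i^2\le1$, we get $\mathrm{Cov}(X)\preceq2I$.

If $i\nsim j$, then $R_i$ and $R_j$ are centered functions of disjoint sets of sources. Thus $\mathbb ER_iR_j=0$ and $\mathbb ER_i^2R_j^2\le1$. Moreover, $(R_iR_j)^U$ vanishes unless every source in $U$ touches exactly one of $i,j$, and both are touched.

At most four unordered pairs satisfy this condition for a given $U$. Indeed, a fixed source in $U$ leaves at most two choices for one member of the pair. Given that member, a fixed source in $U$ that does not touch it leaves at most two choices for the other. Now (1) gives $\mathrm{Var}(R^\top BR)\le4\sum_{i<j}(2B_{ij})^2=8W$. ∎

## Appendix B. Proof of Lemma 2

**Variances.** We use Glauber dynamics, as do Daskalakis et al. (2019). Flipping $x_i$ changes the conditional probability of $X_j=1$ by at most $\beta$ if $j\sim i$, and not at all otherwise. By path coupling, one step of the dynamics contracts expected Hamming distance by the factor $1-(1-\beta\Delta)/N\le1-1/(2N)$. Such a contraction factor bounds the modulus of every eigenvalue other than $1$ (Levin and Peres, 2017, Theorem 13.1). Hence, for every $g$,
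$$\mathrm{Var}(g)\le2\sum_i\mathbb E\,\mathrm{Var}(g\mid X_{-i})\le2\sum_i\mathbb E(\partial_ig)^2,$$
where $\partial_ig$ is half the difference between the values of $g$ at $x_i=1$ and $x_i=-1$. Linear functions give $\mathrm{Cov}(X)\preceq2I$. For $g=R^\top BR$ we have $\partial_ig=2(BR)_i$, so $\mathrm{Var}(g)\le8\sum_i\mathbb E(BR)_i^2\le16W$.

**Mean.** Fix $i$, and set $\eta_v=\mathbb E[X_v\mid X_i=1]-\mathbb E[X_v\mid X_i=-1]$. Since $J\ge0$, the two conditional laws can be coupled so that the first configuration dominates the second coordinatewise (Holley, 1974). In particular $\eta_v\ge0$ for all $v$.

For $v\ne i$, we have $\mathbb E[X_v\mid X_{-v}]=\tanh(h_v+\sum_uJ_{uv}X_u)$. On the relevant interval, $\tanh$ has slope at least $\zeta=\operatorname{sech}^2(\Lambda+1)$. The coupling therefore gives $\eta_v\ge\zeta\sum_uJ_{uv}\eta_u$. Applying this twice, with $\eta_i=2$, yields $\eta_j\ge2\zeta^2(\beta/\Lambda)^2B_{ij}$ for $j\nsim i$. Also $|\mathbb EX_i|\le\tanh(\Lambda+1)$, so $\mathrm{Var}(X_i)\ge\zeta$. Thus
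$$\mathrm{Cov}(X_i,X_j)=\tfrac12\mathrm{Var}(X_i)\,\eta_j\ge c_1\beta^2B_{ij}.$$
Multiplying by $B_{ij}$ and summing completes the proof. ∎

## Appendix C. Proof of Theorem 3

Let $\Pi$ be the orthogonal projection onto the linear space parallel to $\mathcal M$, and let $\xi$ be the residual of $\mathbb EX$ on $\mathcal M$. Then $\widehat R=(I-\Pi)R+\xi$, so
$$T=R^\top BR-R^\top\Pi B(2I-\Pi)R+2\xi^\top B(I-\Pi)R+\xi^\top B\xi. \tag{2}$$
Under either mechanism $\mathrm{Cov}(X)\preceq2I$. Hence $\mathbb E\|\Pi R\|^2\le2r$ and $\mathbb E\|B(2I-\Pi)R\|^2\le8W$. By Cauchy–Schwarz, the second term of (2) has mean absolute value at most $4\sqrt{rW}$.

Under the null, $\xi=0$. The first term exceeds $4\sqrt{W/\alpha}$ with probability at most $\alpha/2$, by Lemma 1 and Chebyshev's inequality. The second exceeds $8\sqrt{rW}/\alpha$ in absolute value with probability at most $\alpha/2$, by Markov's inequality. This proves the level.

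Under $P$, we use $\|B\|_{\mathrm{op}}\le\Delta^2$, $\|\xi\|^2\le c_1\beta^4W$ and $\beta\Delta\le1/2$. The last term of (2) is at most $c_1\beta^2W/4$ in absolute value. The third is centered, with standard deviation at most $2\sqrt2\,\Delta^2\|\xi\|\le\sqrt W$. By Lemma 2, it follows that $T\ge\frac34c_1\beta^2W-Z$ for some $Z\ge0$ with $\mathbb EZ\le(5+4\sqrt r)\sqrt W$. Markov's inequality gives
$$P(T\le t_\alpha)\le\frac{t_\alpha+\mathbb EZ}{\frac34c_1\beta^2W}\le\frac C\alpha\sqrt{\frac{1+r}{\beta^4W}}.\qquad∎$$

## Appendix D. Tree Bounds

A *plane tree* is a rooted tree in which the children of each node are ordered. There are at most $4^m$ plane trees with $m$ edges. A *tree map* is a plane tree together with a map from its nodes to $V$ that sends adjacent nodes to friends. The map need not be injective. For nonempty $S\subseteq V$, define
$$\tau_\lambda(S)=\sum_{m\ge1}\lambda^m\,\#\{\text{tree maps with $m$ edges whose image contains }S\}.$$

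**Lemma 8.** *If $\lambda\Delta\le1/32$, then:*

*(a) $\sum_{U\supseteq S}2^{|U|}\tau_\lambda(U)\le\tau_{9\lambda}(S)$;*

*(b) $\sum_{S\ni i}\tau_\lambda(S)\le1$ for every $i$;*

*(c) $\tau_\lambda(S)\le C(k)\lambda^{k-1}$ whenever $|S|\ge k$;*

*(d) $\sum_{i\nsim j}\tau_\lambda(\{i,j\})^2\le C\lambda^4W$.*

*Proof.* If a tree has $m$ edges and the images of $n\ge1$ nodes are prescribed, then the map can be completed in at most $\Delta^{m+1-n}$ ways.

For (a), the image of a map with $m$ edges has at most $m+1$ units. The sum of $2^{|U|}$ over its subsets is at most $3^{m+1}\le9^m$.

For (b), choose a node that maps to $i$ and a subset of the image containing $i$. The sum is at most $\sum_{m\ge1}(m+1)(8\lambda\Delta)^m\le7/9$.

For (c), fix $k$ units of $S$ and choose nodes that map to them. This gives the bound $\sum_{m\ge k-1}(m+1)^k(4\lambda)^m\Delta^{m+1-k}\le C(k)\lambda^{k-1}$.

For (d), choose nodes that map to $i$ and $j$, and let $\ell$ be their distance in the tree. The path between them maps to a walk, so
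$$\tau_\lambda(\{i,j\})\le\sum_{m\ge2}(m+1)^2(4\lambda)^m\sum_{\ell=2}^m\Delta^{m-\ell}(F^\ell)_{ij}.$$
In a walk $i=v_0,\dots,v_\ell=j$, let $s$ be the first index with $v_s\nsim i$. Then $s\ge2$, and $v_{s-1}$ is a common friend of $i$ and $v_s$. Therefore
$$(F^\ell)_{ij}\le\sum_{s=2}^\ell\Delta^{s-2}(BF^{\ell-s})_{ij}\qquad(i\nsim j).$$
The matrix $BF^{\ell-s}$ has Frobenius norm at most $\Delta^{\ell-s}\sqrt W$. By the triangle inequality, the square root of the sum in (d) is at most
$$\sum_{m\ge2}(m+1)^4(4\lambda)^m\Delta^{m-2}\sqrt W\le C\lambda^2\sqrt W.\qquad∎$$

The next lemma is a form of the classical polymer expansion (Gruber and Kunz, 1971). We prove the version we need by an induction on ratios, in the manner of Dobrushin (1996).

For $\sigma\in\{0,1\}$, let $\mathcal A_\sigma$ be the real commutative algebra generated by $(z_i)_{i\in V}$ with the relations $z_i^2=\sigma$. It has basis $(z^S)_{S\subseteq V}$, and the $\ell^1$ norm of the coefficients is submultiplicative. We identify $\mathcal A_1$ with the functions on $\{-1,1\}^V$. For a set of edges $\gamma$, let $V(\gamma)$ be its set of endpoints.

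**Lemma 9.** *Suppose $\lambda\Delta\le1/128$. For each nonempty connected $\gamma\subseteq E$, let $w_\gamma\in\mathcal A_\sigma$ involve only the variables of $V(\gamma)$ and satisfy $\|w_\gamma\|\le\lambda^{|\gamma|}$. Then*
$$\sum_{\omega\subseteq E}\ \prod_{\gamma\text{ a component of }\omega}w_\gamma=\exp\Big(\sum_S\phi_Sz^S\Big),$$
*where $|\phi_S|\le\tau_{4\lambda}(S)$ for all $S\ne\emptyset$.*

*Proof.* Assign a spanning tree to each $\gamma$. Let $\bar w_T$ be the sum of $w_\gamma$ over those $\gamma$ assigned the tree $T$. At most $\Delta|T|$ edges lie within $V(T)$, so $\|\bar w_T\|\le\lambda^{|T|}(1+\lambda)^{\Delta|T|}\le(2\lambda)^{|T|}$.

Introduce formal variables $(y_e)_{e\in E}$, and write $y^T=\prod_{e\in T}y_e$. For $U\subseteq V$, set
$$\Xi_U=\sum_{\mathcal T}\ \prod_{T\in\mathcal T}(2\lambda)^{-|T|}\bar w_T\,y^T,$$
where $\mathcal T$ ranges over families of vertex-disjoint trees within $U$, each with at least one edge. The sum in the lemma is $\Xi_V$ evaluated at $y_e\equiv2\lambda$. Write $f\ll g$ if the norm of each coefficient of the power series $f$ is at most the corresponding coefficient of $g$.

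Let $G_v$ be the generating series of tree maps whose root maps to $v$, including the tree with no edges. Here a tree edge that maps to $e$ has weight $2y_e$. Then $G_v=(1-2b_v)^{-1}$, where $b_v=\sum_{u\sim v}y_{uv}G_u$. Put $\Gamma_v=(1-b_v)^{-1}$ and $D_v=(2-\Gamma_v)^{-1}$. These series have nonnegative coefficients, and $D_v\Gamma_v=G_v$. We first claim that
$$1+\sum_{T:\,v\in V(T)}y^T\prod_{u\in V(T)\setminus v}D_u\ll\Gamma_v. \tag{3}$$
Root each $T$ at $v$ and induct on the maximum height allowed. Removing the root bounds the left side by
$$\prod_{u\sim v}(1+y_{uv}D_u\Gamma_u)=\prod_{u\sim v}(1+y_{uv}G_u)\ll(1-b_v)^{-1},$$
which proves (3).

Next we show, by induction on $|U|$, that $\Xi_{U\setminus v}/\Xi_U\ll D_v$ for $v\in U$. Separating the tree that covers $v$, if there is one, gives
$$\frac{\Xi_U}{\Xi_{U\setminus v}}-1=\sum_{T:\,v\in V(T)\subseteq U}(2\lambda)^{-|T|}\bar w_T\,y^T\,\frac{\Xi_{U\setminus V(T)}}{\Xi_{U\setminus v}}.$$
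The last ratio telescopes into ratios for smaller sets, one for each $u\in V(T)\setminus v$. By induction and (3), the right side is $\ll\Gamma_v-1$. Inverting gives $\Xi_{U\setminus v}/\Xi_U\ll\sum_{n\ge0}(\Gamma_v-1)^n=D_v$, as required.

The same bound gives $\log(\Xi_U/\Xi_{U\setminus v})\ll D_v-1\ll G_v-1$. Removing the units one at a time yields
$$\log\Xi_V\ll\sum_v(G_v-1).$$
At $y_e\equiv2\lambda$, a tree map with $m$ edges has weight $(4\lambda)^m$, and the right side converges. So we may evaluate the formal identity $\Xi_V=\exp(\log\Xi_V)$ there. The coefficient of a monomial in $y$ involves $z_i$ only if $i$ is an endpoint of an edge in that monomial. Hence only tree maps whose image contains $S$ enter the bound on $\phi_S$, which gives $|\phi_S|\le\tau_{4\lambda}(S)$. ∎

## Appendix E. Proof of Theorem 4

Write $\kappa(S)$ for the joint cumulant of $(X_i)_{i\in S}$. The moment–cumulant formula expresses $\mathbb EX^U$ as the sum, over partitions of $U$, of the product of $\kappa$ over the blocks. Equivalently,
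$$\mathbb E\prod_i(1+z_iX_i)=\exp\Big(\sum_{S\ne\emptyset}\kappa(S)z^S\Big)\quad\text{in }\mathcal A_0. \tag{4}$$
The exponential is injective on $\mathcal A_0$, so (4) determines the cumulants.

Put $p=K\beta$, where $K\ge1$ will be chosen in Step 3. Throughout, we assume that $p\Delta$ is below a small constant depending only on $k$. All uses of Lemmas 8 and 9 are then justified. Since $K$ will depend only on $k$ and $\Lambda$, this assumption follows from $\beta\Delta\le c(k)$.

**Step 1: the cumulants of $P$.** Let $a_i=\tanh h_i$ and $t_{ij}=\tanh J_{ij}$. Then $P(x)\propto\prod_i(1+a_ix_i)\prod_{ij\in E}(1+t_{ij}x_ix_j)$. On the left side of (4), expand the product over edges as a sum over $\omega\subseteq E$, and sum over $x$. Up to a positive constant, unit $i$ contributes $1+a_iz_i$ if its degree in $\omega$ is even, and $a_i+z_i$ if it is odd. After factoring out $\prod_i(1+a_iz_i)=\exp(\sum_ia_iz_i)$, we obtain the sum in Lemma 9 with
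$$w_\gamma=\prod_{e\in\gamma}t_e\prod_{i\text{ of odd degree in }\gamma}\big(a_i+(1-a_i^2)z_i\big).$$
Since $\|w_\gamma\|\le\beta^{|\gamma|}2^{|V(\gamma)|}\le(4\beta)^{|\gamma|}$, we conclude that
$$|\kappa_P(S)|\le\tau_{16\beta}(S)\qquad(|S|\ge2). \tag{5}$$

**Step 2: a family of latent confounding models.** Let $\mu_i=\mathbb E_PX_i$ and $\delta=1-\tanh(\Lambda+1)$, so that $|\mu_i|\le1-\delta$. Call a clique *small* if it has between $2$ and $k$ units. Give each small clique $S$ a parameter $\theta_S\in[-1,1]$.

The hidden variable $H_e$ makes the edge $e$ *active* with probability $2p$. It also selects one endpoint uniformly as the *owner* of $e$, and carries an independent fair sign $s_e$. Define $\chi_i$ by the following rules.

1. If $i$ has exactly one active edge and does not own it, then $\chi_i=1$.
2. If $i$ owns all its active edges, and their endpoints (including $i$) form a small clique $S$, then $\chi_i=\theta_S$.
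3. Otherwise $\chi_i=0$. This includes the case where $i$ has no active edge.

Let $M_i=\chi_i\prod_{e\ni i\text{ active}}s_e$. Given the hidden variables, draw the $X_i\in\{-1,1\}$ independently with means $\mu_i+\delta M_i$. This defines a law $Q=Q_\theta\in\mathsf{Lat}$ with mean $\mu$. In either algebra $\mathcal A_\sigma$,
$$\mathbb E_Q\prod_i(1+z_iX_i)=\prod_i(1+\mu_iz_i)\cdot\mathbb E\prod_i(1+M_ig_i),\qquad g_i=\frac{\delta z_i}{1+\mu_iz_i}. \tag{6}$$
We have $g_i=\delta z_i$ in $\mathcal A_0$, and $g_i=\delta(z_i-\mu_i)/(1-\mu_i^2)$ in $\mathcal A_1$. In both cases $\|g_i\|\le1$.

Given the set of active edges, the last expectation in (6) factorizes over its components. It therefore equals $(1-2p)^{|E|}$ times the sum in Lemma 9, with
$$w_\gamma=\Big(\frac{2p}{1-2p}\Big)^{|\gamma|}\,\mathbb E\Big[\prod_{i\in V(\gamma)}(1+M_ig_i)\ \Big|\ \gamma\text{ is an active component}\Big].$$
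Here $\|w_\gamma\|\le(4p)^{|\gamma|}2^{|V(\gamma)|}\le(16p)^{|\gamma|}$. In $\mathcal A_0$, Lemma 9 bounds the cumulants through (4). In $\mathcal A_1$, the left side of (6) is the function $2^NQ(z)$, so the lemma shows that $Q$ is positive and bounds its logarithm. Writing $\log Q(x)=\sum_S\phi_Sx^S$, we obtain, for every $\theta$ with entries in $[-1,1]$,
$$|\kappa_Q(S)|\le\tau_{64p}(S),\qquad|\phi_S|\le\tau_{64p}(S)\qquad(|S|\ge2). \tag{7}$$

**Step 3: matching the small cliques.** Let $\mathcal E_S$ be the event that $S$ is the vertex set of an active component, and that one unit owns every edge of this component. For a small clique of size $j$,
$$\Pr(\mathcal E_S)\ge jp^{j-1}(1-2p)^{j\Delta}\ge p^{j-1}.$$

Averaging $\prod_{i\in U}M_i$ over the signs gives zero if an active edge leaves $U$, and gives $\prod_{i\in U}\chi_i$ otherwise. For this product to be nonzero, every unit of $U$ must fall under rule 1 or rule 2. The owner of an active edge in $U$ then owns all its active edges, and their other endpoints have no further active edges. So the components are stars spanning small cliques, and
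$$\mathbb E_Q\prod_{i\in U}(X_i-\mu_i)=\delta^{|U|}\sum_{\pi}\Pr\Big(\bigcap_{S\in\pi}\mathcal E_S\Big)\prod_{S\in\pi}\theta_S,$$
where $\pi$ ranges over partitions of $U$ into small cliques. Expressing cumulants through central moments, we find that for a small clique $S$ of size $j$,
$$\kappa_Q(S)=\delta^j\Pr(\mathcal E_S)\,\theta_S+\rho_S(\theta).$$
Here $\rho_S$ is a polynomial whose monomials are products $\prod_{S'\in\pi}\theta_{S'}$ over partitions $\pi$ of $S$ with at least two blocks.

Suppose $|\theta_{S'}|\le\epsilon^{|S'|}$ for all small cliques $S'\subsetneq S$. Set $\theta'_{S'}=\theta_{S'}/\epsilon^{|S'|}$ for these cliques, and set all other entries of $\theta'$ to zero. Then $\rho_S(\theta)=\epsilon^j\kappa_{Q_{\theta'}}(S)$. By (7) and Lemma 8(c),
$$|\rho_S(\theta)|\le C(k)\,\epsilon^jp^{j-1}. \tag{8}$$

Now define, in order of increasing size,
$$\theta_S=\frac{\kappa_P(S)-\rho_S(\theta)}{\delta^{|S|}\Pr(\mathcal E_S)}.$$
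We claim there are constants $1=K_1\le K_2\le\dots\le K_k$, independent of $K$, such that $|\theta_S|\le(K_j/K)^{|S|/2}$ whenever $|S|\le j$. Assume this for $j-1$, and let $|S|=j$. By (5) and Lemma 8(c), $|\kappa_P(S)|\le C(k)\beta^{j-1}$. Together with (8), this gives
$$|\theta_S|\le C(k)\,\delta^{-j}\big(K^{1-j}+(K_{j-1}/K)^{j/2}\big),$$
where $C(k)$ does not depend on $K$. Since $j-1\ge j/2$, the claim follows.

Take $K=K_k$. Then every $\theta_S$ lies in $[-1,1]$, and $\kappa_Q=\kappa_P$ on all cliques of at most $k$ units. The marginals on these cliques therefore agree.

**Step 4: the divergence.** Let $\lambda=64p$. Call a nonempty set *unmatched* if it is not a clique of at most $k$ units. The function $\log P$ is affine in the $x_i$ and the products $x_ix_j$ with $i\sim j$, so it has the same mean under $P$ and $Q$. Hence
$$\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)=\sum_{|U|\ge2}\phi_U\,\big(\mathbb E_QX^U-\mathbb E_PX^U\big). \tag{9}$$

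Set $\bar\kappa(S)=1$ for singletons and $\bar\kappa(S)=\tau_\lambda(S)$ otherwise. By (5) and (7), $\bar\kappa$ bounds both $|\kappa_P|$ and $|\kappa_Q|$. Lemma 8(b) gives $\sum_{S\ni i}\bar\kappa(S)\le2$. Choosing one block at a time, the sum of $\prod\bar\kappa$ over the partitions of any set of $n$ units is at most $2^n$. Telescoping each product in the moment–cumulant formula now gives
$$\big|\mathbb E_QX^U-\mathbb E_PX^U\big|\le2^{|U|}\sum_{\emptyset\neq S\subseteq U}|\kappa_Q(S)-\kappa_P(S)|\le2^{|U|+1}\sum_{S\subseteq U\text{ unmatched}}\tau_\lambda(S).$$
By (7) and Lemma 8(a), the right side of (9) is at most
$$2\sum_{S\text{ unmatched}}\tau_\lambda(S)\sum_{U\supseteq S}2^{|U|}\tau_\lambda(U)\le2\sum_{S\text{ unmatched}}\tau_{9\lambda}(S)^2.$$

An unmatched set contains two non-friends or has more than $k$ units. By Lemma 8(a) and (d), sets of the first kind contribute to the last sum at most
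$$\sum_{i\nsim j}\Big(\sum_{S\supseteq\{i,j\}}\tau_{9\lambda}(S)\Big)^2\le\sum_{i\nsim j}\tau_{81\lambda}(\{i,j\})^2\le C\lambda^4W.$$
By Lemma 8(c) and (b), sets of the second kind contribute at most
$$C(k)\lambda^k\sum_i\sum_{S\ni i}\tau_{9\lambda}(S)\le C(k)\lambda^kN.$$
Since $\lambda=64K\beta$, the theorem follows. ∎

## Appendix F. Proofs of Theorem 5 and Corollary 6

Take $c_0=\min\{1/2,c(4)\}$, with $c(4)$ from Theorem 4.

**Upper bound.** Consider a component with $n$ units, of which $u$ are friends with all the others. The component is not complete, so $n-u\ge2$. Each of the remaining $n-u$ units has a non-friend with whom it shares at least $\max\{1,u\}$ friends. The component thus contributes at least $(n-u)\max\{1,u\}^2\ge n/2$ to $W$. Hence $W\ge N/2$, and Theorem 4 with $k=4$ gives a law $Q\in\mathsf{Lat}$ with
$$\mathbb E_QX=\mathbb E_PX,\qquad\mathrm{KL}(P\|Q)\le C\beta^4W. \tag{10}$$
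The upper bound follows from $\mathrm{Hel}^2\le\min\{2,\mathrm{KL}\}$.

**Lower bound.** Suppose a statistic $Z$ has variance at most $v$ under both $P$ and $Q$, and its two means differ by $g$. Let $z_0$ be the midpoint of the means. By Cauchy–Schwarz,
$$g^2=\Big(\sum_x(Z-z_0)(P-Q)\Big)^2\le\mathrm{Hel}^2(P,Q)\cdot2\sum_x(Z-z_0)^2(P+Q)\le\mathrm{Hel}^2(P,Q)\,(4v+g^2).$$
It suffices to find, for each $Q\in\mathsf{Lat}$, a statistic with $g^2/v\ge c\beta^4W$. Let $\xi=\mathbb E_PX-\mathbb E_QX$.

If $\|\xi\|^2>c_1\beta^4W$, take $Z=\xi^\top X$. Then $g=\|\xi\|^2$, and Lemmas 1 and 2 allow $v=2\|\xi\|^2$.

Otherwise, take $Z=T$ with $\mathcal M=\{\mathbb E_QX\}$, so that $\Pi=0$ in (2). Under $Q$, it has mean zero and variance at most $8W$. Under $P$, the estimates of Appendix C give mean at least $\frac34c_1\beta^2W$ and variance at most $25W$. This proves Theorem 5.

**Corollary 6.** If $\beta_N^4W_N\to\infty$, apply Theorem 3 with $\alpha_N=(\beta_N^4W_N)^{-1/4}$. Conversely, the two error probabilities of any test between $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$ (Tsybakov, 2009, Lemma 2.6). By (10), this is bounded away from zero along any subsequence on which $\beta_N^4W_N$ is bounded. This proves (a).

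For (b), let $\beta=\min\{c_0/\Delta,W^{-1/4}\}$, take any $P\in\mathsf{Con}_\beta$, and take $Q$ from (10). Then $\mathrm{KL}(P\|Q)\le C$. The peer effect is zero under $Q$. Under $P$ it is
$$\psi_P=\frac1N\sum_i\Big[\tanh\Big(h_i+\sum_{j\sim i}J_{ij}\Big)-\tanh\Big(h_i-\sum_{j\sim i}J_{ij}\Big)\Big]\ge c\beta\bar d.$$
Comparing an estimator with $\psi_P/2$ defines a test between $P$ and $Q$. So under one of the two models, the estimator errs by at least $\psi_P/2$ with probability at least $\frac14e^{-C}$. ∎

## Appendix G. Proof of Theorem 7

**Sufficiency.** On $\{0,\dots,q-1\}$, consider the Helmert contrasts
$$\varphi_a(x)=\begin{cases}1/a&x<a,\\-1&x=a,\\0&x>a,\end{cases}\qquad a=1,\dots,q-1.$$
Each sums to zero, and if $a<a'$ then $\varphi_{a'}$ is constant on the support of $\varphi_a$. Hence every nonempty product of distinct contrasts sums to zero.

Since $q_i-1\ge\deg(i)$, we can assign distinct contrasts $\varphi_{i,e}$ to the edges $e$ at $i$. Let the $H_e$ be independent fair signs. Given these, draw the $X_i$ independently with
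$$\Pr(X_i=x\mid H)=\frac1{q_i}\prod_{e\ni i}\Big(1+\tfrac12H_e\,\varphi_{i,e}(x)\Big).$$
These numbers are positive, and expanding the product shows that they sum to one. So the law of $X$ belongs to $\mathsf{Lat}$. Averaging over each sign gives
$$\Pr(X=x)=\prod_i\frac1{q_i}\prod_{e=ij\in E}\Big(1+\tfrac14\varphi_{i,e}(x_i)\varphi_{j,e}(x_j)\Big).$$
This law is strictly positive and factorizes over the edges, so it is Markov with respect to $\mathcal F$. The same averaging shows that two friends have joint law $(q_iq_j)^{-1}(1+\frac14\varphi_{i,e}(x_i)\varphi_{j,e}(x_j))$. This has uniform marginals but is not uniform, so the friends are dependent.

**Necessity.** Take an ambiguous law, a unit $v$, and distinct friends $u,w$ of $v$. Let $S$ be the set of friends of $u$ other than $v$. Since there are no cycles of length three or four, $w\notin S$, and no unit of $S$ is a friend of $v$ or $w$. Latent confounding therefore makes $X_S$ independent of $(X_v,X_w)$, so $X_w\perp\!\!\!\perp X_S\mid X_v$. The Markov property gives $X_w\perp\!\!\!\perp X_u\mid X_v,X_S$. By contraction, $X_w\perp\!\!\!\perp X_u\mid X_v$. Latent confounding also gives $X_w\perp\!\!\!\perp X_u$.

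Each friend $u$ is dependent on $v$, so there is a centered function $g_u(X_u)$ with $\bar g_u:=\mathbb E[g_u(X_u)\mid X_v]\ne0$. For distinct friends $u$ and $w$, the two independences give
$$\mathbb E[\bar g_u\bar g_w]=\mathbb E[g_u(X_u)g_w(X_w)]=0.$$
The $\bar g_u$ are thus $\deg(v)$ nonzero orthogonal elements of the space of centered functions of $X_v$. This space has dimension $q_v-1$, so $q_v>\deg(v)$. ∎
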